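# Higher-Order Wasserstein Density Estimation in Mixed Smooth Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed smoothness is a standard remedy for the curse of dimensionality in density estimation. For densities of mixed Sobolev smoothness $\alpha$ in dimension $D$, Ding et al. (2020) showed that the minimax rate in the Wasserstein distance $W_1$ is $n^{-(\alpha+1/D)/(2\alpha+1)}$, up to logarithms. We ask how much of this guarantee extends to $W_q$ with $q>1$. Write the minimax $W_q$ risk as $n^{-\gamma/q}$, and let $\theta=\alpha/(2\alpha+1)$. We construct densities showing that $\gamma\to\theta$ as $D\to\infty$. In high dimensions, therefore, no estimator does much better than the crude bound $W_q\lesssim W_1^{1/q}$. We also find how much better one can do. For $\alpha<1/2$, the excess $\gamma-\theta$ has order $1/D$. For $\alpha\ge1$, it has the unexpected order $1/\sqrt D$, attained by a reweighted hyperbolic cross estimator. The lower bound traps mass in small cells using functions with few interacting variables. The upper bound rests on a transport inequality for densities that may vanish.

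## 1 Introduction

Estimated distributions are often judged by the cost of transporting them to the truth. This cost is measured by the Wasserstein distances

$$W_q(\mu,\mu')=\Big(\inf_{\pi}\int d(x,y)^q\,d\pi(x,y)\Big)^{1/q},\qquad q\ge1,$$

where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. Without structural assumptions, the best rate in a large dimension $D$ is $n^{-1/D}$ (Singh and Póczos, 2018).

Smoothness improves this rate. For isotropic smoothness $s$, Niles-Weed and Berthet (2022) found that the rate for $q>1$ depends on whether the density is bounded below. If it is not, they proved a lower bound $n^{-\gamma/q}$ with $\gamma=\min\{(s+q)/(s+D),1/2\}$. They matched it, up to logarithms, for Hölder classes with $s<1$ and $q\ge2$.

Mixed smoothness has been studied under $L^p$ losses by Cleanthous et al. (2019) and Kazashi and Nobile (2021). Ding et al. (2020) treated integral probability metrics on the mixed smooth Sobolev space $\mathcal H^\alpha_{mix}$. Their adaptive hyperbolic cross estimator (AHCE) attains the optimal $W_1$ exponent

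$$\gamma_1=\theta+\frac1{(2\alpha+1)D},\qquad\text{where }\theta=\frac{\alpha}{2\alpha+1}.$$

The distances $W_q$ with $q>1$ are not integral probability metrics, and their analysis does not cover them.

Here we study the minimax $W_q$ risk over a ball of $\mathcal H^\alpha_{mix}$, written as $n^{-\gamma/q}$. Two bounds follow from earlier work. The inequalities $W_1^q\le W_q^q\lesssim W_1$ give $\gamma_1\le\gamma\le q\gamma_1$. Also, $\mathcal H^\alpha_{mix}$ contains the isotropic Sobolev space of order $\alpha D$, so the lower bound of Niles-Weed and Berthet applies. The gap left by these bounds does not close as $D$ grows. Table 1 compares them with ours.

**Table 1.** Bounds on $\gamma$ for fixed $q>1$. A smaller $\gamma$ means a slower rate.

| Reference | Smoothness | Exponent |
|---|---|---|
| **This work** | $\alpha\ge1$ | $cD^{-1/2}\le\gamma-\theta\le CD^{-1/2}$ |
| **This work** | $1/2\le\alpha<1$ | $cD^{-1}\le\gamma-\theta\le CD^{-1/2}$ |
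| **This work** | $0<\alpha<1/2$ | $cD^{-1}\le\gamma-\theta\le CD^{-1}$ |
| From Ding et al. (2020) | $\alpha>0$ | $\gamma_1\le\gamma\le q\gamma_1$ |
| From Niles-Weed and Berthet (2022) | $\alpha>0$ | $\gamma\le\min\{\frac{\alpha+q/D}{\alpha+1},\frac12\}$ |

We make three contributions.

- We prove a lower bound for all estimators which, for large $D$, is polynomially larger than the known ones. It shows that $\gamma\to\theta$ for every $\alpha>0$ and $q>1$.
- For $\alpha\ge1$, we give an estimator whose exponent exceeds $\theta$ by order $D^{-1/2}$. This matches the order of the lower bound.
- For $\alpha<1/2$, a second construction shows that no such gain is possible.

Section 2 fixes notation, and Section 3 defines the estimator. Section 4 states the upper and lower bounds, and Section 5 draws their consequences in high dimensions. Section 6 concludes. The proofs are in the Appendix.

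## 2 Preliminaries

**Notation.** We work on the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, $D\ge2$, with its geodesic distance $d$. Densities are identified with their measures. For $S\subseteq[D]$, let $\partial_S=\prod_{j\in S}\partial_j$. The open $w$-neighbourhood of a set $A$ is $A^w$. In risk bounds and proofs, the symbols $\lesssim,\asymp,c,C$ hide constants depending on $\alpha,q,L,D$. In statements about exponents, constants depend only on $\alpha$ and $q$.

**Mixed smooth Sobolev spaces.** For $s\in\mathbb Z^D$, put $\bar s=\prod_j\max(1,|s_j|)$. Let $\hat f_s$ denote the Fourier coefficients of $f$.

**Definition 1.** Let $\|f\|_{\mathcal H^\alpha_{mix}}^2=\sum_s\bar s^{\,2\alpha}|\hat f_s|^2$. The class $\mathcal P$ consists of the probability densities whose norm is at most $L$.

This norm is equivalent to the usual dyadic one (Dũng et al., 2018). We need $\mathcal P$ to contain densities with zeros. Fix a smooth density $p_0$ on $\mathbb T$ that vanishes on $[0,1/2]$, and assume throughout that

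$$L\ge\|p_0\|_{\mathcal H^\alpha}+1 .$$

This condition does not involve $D$, and it implies $L\ge2$.

**Hyperbolic crosses.** Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies in $\{\bar s\le N\}$. Let $P_N$ be the orthogonal projection onto it. Summing one coordinate at a time gives $\sum_{\bar s\le N}\bar s^{-1}\lesssim\log^D(2N)$. It follows that

$$\dim\mathcal T_N\lesssim N\log^D(2N),\qquad \sum_{\bar s>N}\bar s^{-2}\lesssim N^{-1}\log^D(2N).\tag{1}$$

**Minimax risk.** Define

$$\mathcal R_n=\inf_{\mu_n}\sup_{p\in\mathcal P}\mathbb E\,W_q(\mu_n,p),$$

where $\mu_n$ is any probability measure computed from $n$ independent samples of $p$. We write $\gamma\le x$ if the upper limit of $-q\log\mathcal R_n/\log n$ is at most $x$. We write $\gamma\ge x$ if the lower limit is at least $x$. Thus $n\to\infty$ is always taken before $D\to\infty$.

## 3 Reweighted Hyperbolic Cross Estimators

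The AHCE with Fourier truncation at level $N$ is

$$\tilde p_{n,N}(x)=\frac1n\sum_{i=1}^n\sum_{\bar s\le N}e^{2\pi\mathrm i\,s\cdot(x-X_i)}.$$

It controls absolute error. For $q>1$ the relative error matters as well, because transport is cheap only where there is mass to pass along. We therefore use the AHCE as a pilot and reweight by it.

Suppose we have $2n$ observations, which does not affect rates. For a tuning exponent $\eta>0$, set

$$\varepsilon=n^{-\eta},\qquad N=(n/\varepsilon)^{1/(2\alpha+1)}.$$

The estimator is built in three steps.

1. From the first $n$ observations, compute $\rho=\max(\tilde p_{n,n^{1/3}},0)+\varepsilon$.
2. For a finite-dimensional space $E$ of continuous functions with $L^2$-orthonormal basis $(e_k)$, define
$$Q_E(f)^2=\sum_k\Big(\int\frac{e_kf}{\rho}-\frac1n\sum_{i=n+1}^{2n}\frac{e_k(X_i)}{\rho(X_i)}\Big)^2.$$
3. With $E_1=\{t/\rho:t\in\mathcal T_N\}$ and $E_2=\mathcal T_{\varepsilon^2N}$, let
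$$\check p_n\in\arg\min_{f\in\mathcal P}\ \{\varepsilon Q_{E_1}(f)+Q_{E_2}(f)\}.\tag{2}$$

The objective in (2) is convex and continuous, and $\mathcal P$ is compact in $L^2$. A measurable minimizer therefore exists.

**Remark 1.** The first term of (2) uses the smaller variance in regions of low density, a principle also exploited by Patschkowski and Rohde (2016). The second term forces the relative error to have mainly high frequencies.

## 4 Minimax Rate under $W_q$

We first record what the $W_1$ theorem of Ding et al. (2020) implies. A short proof is included for completeness.

**Proposition 1.** For every $\alpha>0$, projecting an AHCE onto the probability measures gives an estimator $\mu_n$ with

$$\sup_{p\in\mathcal P}\mathbb E\,W_q^q(\mu_n,p)\lesssim n^{-\gamma_1}[\log n]^{D/2}.$$

For $\alpha\ge1$ and large $D$, the reweighted estimator improves this bound by a power of $n$.

**Theorem 1.** Let $\alpha\ge1$ and $q>1$. There are constants $C_0,D_0$, depending only on $\alpha$ and $q$, with the following property. If $D\ge D_0$ and

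$$\eta=\sqrt{\frac{2(q-1)\theta}{(2\alpha+1)D}}-\frac{C_0}D,$$

then

$$\sup_{p\in\mathcal P}\mathbb E\,W_q^q(\check p_n,p)\lesssim n^{-\theta(1+\eta)}[\log n]^D.$$

The main ingredient is a deterministic inequality that needs no lower bound on either density.

**Proposition 2.** Let $\alpha\ge1$, $q>1$ and $p\in\mathcal P$. Let $p'$ be any density and $v\in L^2$ any real function. For all $H\ge1$ and $0<\lambda\le1$,

$$W_q^q(p,p')\lesssim\|p'-p-pv\|_1+\|P_{H^D}v\|_2+\Lambda\|v\|_2+\lambda^{-2}\|v\|_2^2,$$

where

$$\Lambda=H^{-D}+\max_{1\le i\le D}H^{1-i}\lambda^{(q-1)/i}.$$

Our main result limits what any estimator can achieve.

**Theorem 2.** Let $q\ge1$.

(a) For every $\alpha>0$ and every even integer $m$ with $2\le m\le D$,

$$\mathcal R_n^q\gtrsim n^{-\gamma(m)},\qquad \gamma(m)=\frac{\alpha D+q+q\alpha\frac{D-m}{m+1}}{(2\alpha+1)D-\alpha m}.$$

(b) For $0<\alpha<1/2$,

$$\mathcal R_n^q\gtrsim n^{-\theta-\frac{q}{(1-4\alpha^2)D}}.$$

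Part (a) is built on the function

$$h^{\alpha m}\Big(\sum_{j=1}^D\sin^2(\pi x_j/h)-\frac12\Big)^m.\tag{3}$$

Its zero set encloses $h^{-D}$ separate cells, and it vanishes to order $m$ on their walls. Surplus mass can leave a cell only by jumping across a nearly empty shell.

Each term in the expansion of (3) involves at most $m$ variables. The mixed norm therefore allows the height $h^{\alpha m}$, whereas the isotropic norm of order $\alpha D$ allows only $h^{\alpha D}$. Higher cells have masses that are harder to estimate, while a larger $m$ makes the jumps longer. These two effects balance when $m$ is of order $\sqrt D$.

**Remark 2.** The idea of hiding mass in separated cells is due to Niles-Weed and Berthet (2022), who use disconnected supports. The choice $m=D$ recovers their exponent $(s+q)/(s+D)$ at $s=\alpha D$. The new element in (a) is the use of walls of finite order with few interacting variables. Part (b) combines disconnected supports with the classical fact that narrow gaps have small $H^\alpha$ norm when $\alpha<1/2$.

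**Remark 3.** The torus distance is at most the Euclidean distance. Theorem 2 therefore also holds on the cube $[0,1]^D$.

## 5 Consequences in High Dimensions

### 5.1 The Limiting Exponent and Its Correction

**Corollary 1.** Let $q>1$. For every $\alpha>0$, as $D\to\infty$,

$$\theta+\frac1{(2\alpha+1)D}\le\gamma\le\theta+2\theta^{3/2}\sqrt{\frac qD}+O(D^{-1}).$$

If $\alpha\ge1$, then also

$$\gamma\ge\theta+\theta^{3/2}\sqrt{\frac{2(q-1)}{(2\alpha+1)D}}-O(D^{-1}).$$

If $\alpha<1/2$, then also $\gamma\le\theta+q/((1-4\alpha^2)D)$.

*Proof.* Let $m$ be an even integer within distance $1$ of $\sqrt{qD/\theta}$. Then

$$\gamma(m)=\theta\,\frac{1+q/m+O(D^{-1})}{1-\theta m/D}=\theta\Big(1+\frac qm+\frac{\theta m}D\Big)+O(D^{-1}).$$

This gives the first upper bound on $\gamma$. The other claims follow from Proposition 1 and Theorem 1, with Jensen's inequality, and from Theorem 2(b). ∎

The lower bound is already new in moderate dimensions. For $\alpha=1$ and $q=2$, the earlier results give $\gamma\le1/2$. Theorem 2(a) gives $\gamma<1/2$ at $D=16$ (take $m=6$) and $\gamma<0.392$ at $D=100$ (take $m=22$). The limit is $1/3$.

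### 5.2 The Role of Positivity in Generative Modelling

The GAN guarantee of Ding et al. (2020) assumes a density bounded away from zero. Under such an assumption, $W_2$ is no harder than $W_1$. If $p\ge\tau>0$, then

$$W_2(p,\mu)\le2\tau^{-1/2}\|p-\mu\|_{\dot H^{-1}}$$

(Peyre, 2018). By (A.1) below, the projected AHCE then has $W_2$ risk at most $n^{-\gamma_1}$, up to logarithms.

Without the assumption, Theorem 2 applies to the output law of any generative model, whatever its size or training method. As $D\to\infty$, the exponent of the $W_2$ risk falls from $\theta$ to $\theta/2$. Allowing zeros thus essentially squares the sample size needed under $W_2$, although it costs nothing in the $W_1$ exponent.

## 6 Conclusions

The $W_1$ rate for mixed smooth densities does not extend to $W_q$. In the high-dimensional limit its exponent is divided by $q$, and the projected AHCE attains this limiting exponent. The excess $\gamma-\theta$ has order $D^{-1/2}$ when $\alpha\ge1$ and order $D^{-1}$ when $\alpha<1/2$.

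We have not determined the exact exponent at a fixed $D$. For $\alpha\ge1$, our two coefficients of $D^{-1/2}$ differ by the factor $\sqrt{2(2\alpha+1)q/(q-1)}$. For $1/2\le\alpha<1$, we know the limit of $\gamma$ but not the order of the correction.

# Appendix

## A Proof of Proposition 1

Take $N=n^{1/(2\alpha+1)}$. Each empirical Fourier coefficient has variance at most $1/n$, and $|s|\ge\bar s^{1/D}$ for $s\ne0$. Hence

$$\mathbb E\|\tilde p_{n,N}-p\|_{\dot H^{-1}}^2\le\frac1n\sum_{\bar s\le N}\bar s^{-2/D}+L^2N^{-2\alpha-2/D}\lesssim n^{-2\gamma_1}\log^Dn.\tag{A.1}$$

Let $\mu_n$ be the $\dot H^{-1}$ projection of $\tilde p_{n,N}$ onto the closed convex set of probability measures of finite norm. Projection does not increase the distance to $p$. Finally,

$$W_q^q(\mu_n,p)\lesssim W_1(\mu_n,p)\le\|\mu_n-p\|_{\dot H^{-1}}.\qquad∎$$

## B Proof of Proposition 2

We test the error against an optimal dual potential and integrate by parts in one coordinate at a time. Where the potential is nearly flat, the terms are small by the smoothness of $p$. Elsewhere they are absorbed by a negative term in the dual formula.

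Since $\alpha\ge1$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\|p\|_\infty+\max_{S\subseteq[D]}\|\partial_Sp\|_2\le C.\tag{B.1}$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), there are continuous functions $\phi,\phi^*$ such that

$$W_q^q(p,p')=\int\phi p'-\int\phi^*p,$$

$$\phi^*(x)=\max_y\{\phi(y)-d(x,y)^q\},\qquad \phi(y)=\min_x\{\phi^*(x)+d(x,y)^q\}.$$

The last formula bounds the oscillation of $\phi$. After adding a constant to both functions, $|\phi|\le C$. Put $G=\phi^*-\phi$. Then $0\le G\le C$, and

$$W_q^q(p,p')=\int\phi\,(p'-p)-\int Gp,\tag{B.2}$$

$$\phi(y)-\phi(x)\le G(x)+d(x,y)^q\quad\text{for all }x,y.\tag{B.3}$$

Fix a smooth probability density $K$ supported in the unit ball of $\mathbb R^D$, and let $K_w=w^{-D}K(\cdot/w)$. Multi-indices $\nu$ below have $|\nu|\le D+1$.

**Lemma B.1.** For each $0<w\le1$ there is a smooth function $\Phi$ with $|\Phi|\le C$ such that, for every $\nu$ including $\nu=0$,

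$$\big|\partial^\nu_z\big(\Phi(z)-\phi(x)\big)\big|\le Cw^{-|\nu|}\big(G(x)+w^q\big)\quad\text{whenever }d(x,z)\le2w.$$

*Proof.* Let $\bar\phi(z)=\max_{d(y,z)\le3w}\phi(y)$. If $d(x,z')\le3w$, then (B.3) gives

$$0\le\bar\phi(z')-\phi(x)\le G(x)+(6w)^q.$$

Take $\Phi=\bar\phi*K_w$. Write $\Phi-\phi(x)=(\bar\phi-\phi(x))*K_w$ and put the derivatives on $K_w$. ∎

**Lemma B.2.** Let $0<\ell\le1$ and $\tau>0$. Suppose that $F$ is smooth and that, for all $T\subseteq[D]$,

$$|\partial_TF(z)|\le C\ell^{-|T|}\big(G(x)+\tau\big)\quad\text{whenever }d(x,z)\le2\ell.$$

Let $S\subseteq[D]$, and suppose $\partial_T\psi\in L^2$ for all $T\subseteq S$. Then

$$\Big|\int F\,\psi\,\partial_Sp\Big|\lesssim\tau\|\psi\|_2+\ell^{-|S|}\int Gp\sum_{T\subseteq S}|\partial_T\psi|.$$

*Proof.* Let $B$ be the set of points $z$ such that $G>\tau$ on the closed ball of radius $\ell$ about $z$. Put $\chi=1_B*K_\ell$. Then $0\le\chi\le1$ and $|\partial_T\chi|\lesssim\ell^{-|T|}$.

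If $\chi(z)<1$, some $x$ within distance $2\ell$ of $z$ has $G(x)\le\tau$. Hence $|(1-\chi)F|\lesssim\tau$ everywhere. By (B.1), this part of $F$ contributes at most $C\tau\|\psi\|_2$.

On the support of $\chi$ we have $G\ge\tau$. The hypothesis with $z=x$ and the Leibniz rule then give

$$|\partial_T(\chi F)|\lesssim\ell^{-|T|}G.$$

Integration by parts gives $\int\chi F\psi\,\partial_Sp=(-1)^{|S|}\int p\,\partial_S(\chi F\psi)$. One more use of the Leibniz rule finishes the proof. ∎

**Step 1: splitting the frequencies.** Let $v_0=v-P_{H^D}v$. Since $\phi$ and $p$ are bounded,

$$\int\phi\,(p'-p)\le C\|p'-p-pv\|_1+C\|P_{H^D}v\|_2+\int\phi\,p\,v_0.\tag{B.4}$$

To each frequency $s$ with $\bar s>H^D$, assign the list $\sigma=(j_1,\dots,j_k)$ of its nonzero coordinates. Order the list by decreasing $|s_j|$, breaking ties by index. Grouping frequencies by their lists gives $v_0=\sum_\sigma v_\sigma$. The number of terms depends only on $D$, and each $v_\sigma$ is real.

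Fix $\sigma$. Put $S_0=\emptyset$, $S_i=\{j_1,\dots,j_i\}$ and $\psi_0=v_\sigma$. Define $\psi_i$ by dividing the $s$-th Fourier coefficient of $\psi_{i-1}$ by $2\pi\mathrm i s_{j_i}$. Then $\partial_{j_i}\psi_i=\psi_{i-1}$.

The product of the $i$ largest factors of $\bar s$ is at least $\bar s^{\,i/D}>H^i$. For $i=k$ it equals $\bar s$. Therefore

$$\|\psi_i\|_2\le H^{-i}\|v\|_2,\qquad\|\psi_k\|_2\le H^{-D}\|v\|_2,\qquad\|\partial_T\psi_i\|_2\le\|v\|_2\ \ (T\subseteq S_i).\tag{B.5}$$

**Step 2: integration by parts at increasing scales.** Let $w_i=\lambda^{1/i}$, so that $w_1\le\dots\le w_k\le1$. Let $\Phi_i$ be the function of Lemma B.1 at scale $w_i$, and let $\Phi_0=\phi$. Define

$$I_i=\int\Phi_i\,\psi_i\,\partial_{S_i}p.$$

Then $I_0=\int\phi\,p\,v_\sigma$, and $|I_k|\lesssim H^{-D}\|v\|_2$ by (B.1) and (B.5). For $1\le i\le k$, integration by parts in $x_{j_i}$ gives

$$I_{i-1}+I_i=\int(\Phi_{i-1}-\Phi_i)\,\psi_{i-1}\,\partial_{S_{i-1}}p-\int(\partial_{j_i}\Phi_i)\,\psi_i\,\partial_{S_{i-1}}p.\tag{B.6}$$

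Put $\Psi_\sigma=\sum_{i=0}^k\sum_{T\subseteq S_i}|\partial_T\psi_i|$.

Consider the first integral in (B.6). For $i\ge2$, Lemma B.1 shows that $F=\Phi_{i-1}-\Phi_i$ satisfies the hypothesis of Lemma B.2 with $\ell=w_{i-1}$ and $\tau=w_i^q$. Since $w_{i-1}^{\,i-1}=\lambda$, the integral has absolute value at most

$$Cw_i^qH^{1-i}\|v\|_2+C\lambda^{-1}\int Gp\,\Psi_\sigma.$$

For $i=1$, the same bound follows directly from $|\phi-\Phi_1|\lesssim G+w_1^q$.

For the second integral, apply Lemma B.2 to $F=w_i\partial_{j_i}\Phi_i$ with $\ell=w_i$ and $\tau=w_i^q$. Since $w_i^{\,i}=\lambda$, its absolute value is at most

$$Cw_i^{q-1}H^{-i}\|v\|_2+C\lambda^{-1}\int Gp\,\Psi_\sigma.$$

Both $w_i^qH^{1-i}$ and $w_i^{q-1}H^{-i}$ are at most $\Lambda$. Summing over $i$ and $\sigma$ gives

$$\int\phi\,p\,v_0\le C\Lambda\|v\|_2+\int Gp\,\Xi,\qquad \Xi=C\lambda^{-1}\sum_\sigma\Psi_\sigma.\tag{B.7}$$

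**Step 3: absorption.** By (B.5), $\|\Xi\|_2\lesssim\lambda^{-1}\|v\|_2$. Since $\Xi\le1+\Xi^2$ and $Gp$ is bounded,

$$\int Gp\,\Xi\le\int Gp+C\lambda^{-2}\|v\|_2^2.$$

Combine this with (B.2), (B.4) and (B.7). The terms $\int Gp$ cancel, and Proposition 2 follows. ∎

## C Proof of Theorem 1

### C.1 Choice of Parameters

Define

$$\zeta_1=\frac{1+\eta}{2\alpha+1}-2\eta,\qquad\zeta_2=\frac{\theta(1+\eta)}2-\eta,\qquad\eta_0=\sqrt{\frac{2(q-1)\theta}{(2\alpha+1)D}}.$$

For large $D$, uniformly in $0\le\eta\le\eta_0$,

$$2\sqrt{(q-1)\zeta_1\zeta_2/D}=\eta_0\big(1+O(\eta_0)\big)=\eta_0+O(D^{-1}).$$

We can therefore choose $C_0$, and then $D_0$, so that $\eta=\eta_0-C_0/D$ satisfies

$$0<\eta\le\min\{1/7,\zeta_1\},\qquad\zeta_2>0,\qquad\eta+\frac{\zeta_1}D\le2\sqrt{\frac{(q-1)\zeta_1\zeta_2}D}.\tag{C.1}$$

Set

$$\Delta=N^{-\alpha}=n^{-\theta(1+\eta)},\qquad H^D=\varepsilon^2N=n^{\zeta_1},\qquad\lambda=\sqrt\Delta/\varepsilon=n^{-\zeta_2}.$$

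Note that $\varepsilon N/n=\Delta^2$. By the arithmetic–geometric mean inequality and (C.1), for every $i$,

$$H^{1-i}\lambda^{(q-1)/i}=n^{\zeta_1/D-i\zeta_1/D-(q-1)\zeta_2/i}\le n^{-\eta}.$$

Also $H^{-D}\le n^{-\eta}$. Hence $\Lambda\le2\varepsilon$ in Proposition 2.

### C.2 The Pilot

Apply Hoeffding's inequality to the real and imaginary parts of the pilot's Fourier coefficients. With probability at least $1-1/n$, all their errors are at most $C\sqrt{(\log n)/n}$. On this event, (1) and $\alpha\ge1$ give

$$\|\tilde p_{n,n^{1/3}}-p\|_\infty\lesssim\dim(\mathcal T_{n^{1/3}})\sqrt{\frac{\log n}n}+L\Big(\sum_{\bar s>n^{1/3}}\bar s^{-2}\Big)^{1/2}\lesssim n^{-1/6}\log^{D+1}n.$$

Since $\eta\le1/7$, this error is at most $\varepsilon$ for large $n$. Then

$$\max(p,\varepsilon)\le\rho\le p+2\varepsilon.\tag{C.2}$$

The complementary event contributes $O(1/n)$ to the risk. We now condition on a pilot satisfying (C.2).

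### C.3 The Relative Error

By (C.2), $p/\rho^2\le1/\varepsilon$. For each of the two spaces $E$,

$$\mathbb E\,Q_E(p)^2\le\frac1n\sum_k\int\frac{e_k^2\,p}{\rho^2}\le\frac{\dim E}{n\varepsilon}.$$

Let $Z=\varepsilon Q_{E_1}(p)+Q_{E_2}(p)$. By (1),

$$\mathbb EZ^2\lesssim\frac{\varepsilon N}n\log^Dn=\Delta^2\log^Dn.\tag{C.3}$$

Put $v=(\check p_n-p)/\rho$, and let $P_E$ be the orthogonal projection onto $E$. The triangle inequality gives $\|P_Ev\|_2\le Q_E(\check p_n)+Q_E(p)$. Since $p$ is feasible in (2),

$$\varepsilon\|P_{E_1}v\|_2+\|P_{H^D}v\|_2\le2Z.$$

The function $P_N(\check p_n-p)/\rho$ belongs to $E_1$ and lies within $2LN^{-\alpha}/\varepsilon$ of $v$ in $L^2$. Hence

$$\varepsilon\|v\|_2\le2Z+2L\Delta.$$

Finally, $\check p_n-p-pv=(\rho-p)v$. By (C.2), this has $L^1$ norm at most $2\varepsilon\|v\|_2$.

Apply Proposition 2, using $\Lambda\le2\varepsilon$ and $\lambda^2\varepsilon^2=\Delta$. We obtain

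$$W_q^q(p,\check p_n)\lesssim(Z+\Delta)+\frac{(Z+\Delta)^2}{\Delta}.$$

Taking expectations and using (C.3) completes the proof. ∎

## D Proof of Theorem 2

Both parts use the same two lemmas. Throughout, $1/h$ is a large integer.

**Lemma D.1.** Let $f$ be a smooth function on $\mathbb T^D$ that depends on at most $k$ coordinates. Suppose $\|\partial^\nu f\|_\infty\lesssim h^{-|\nu|}$ whenever all entries of $\nu$ are at most $r=\lceil\alpha\rceil$. Then $\|f\|_{\mathcal H^\alpha_{mix}}\lesssim h^{-\alpha k}$.

*Proof.* By Parseval's identity,

$$\|f\|_{\mathcal H^r_{mix}}^2\le\sum_{S\subseteq[D]}\Big\|\Big(\prod_{j\in S}\partial_j^r\Big)f\Big\|_2^2\lesssim h^{-2rk}.$$

Hölder's inequality gives $\|f\|_{\mathcal H^\alpha_{mix}}\le\|f\|_2^{1-\alpha/r}\|f\|_{\mathcal H^r_{mix}}^{\alpha/r}$. ∎

Define

$$g(y)=\sum_{j=1}^D\sin^2(\pi y_j)-\frac12,\qquad A=\{y\in[-\tfrac12,\tfrac12]^D:g(y)\le0\}.$$

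Then $A\subseteq[-\frac14,\frac14]^D$. Fix a smooth nonzero function $\beta$ with $0\le\beta\le1$, supported in $A\cap\{g\le-1/4\}$. For a grid point $z\in h\mathbb Z^D/\mathbb Z^D$, let $\beta_z(x)=\beta((x-z)/h)$.

**Lemma D.2.** Let $\mathcal Z$ be a set of $2J$ grid points, with $J\asymp h^{-D}$. Let $p_*$ be a density, let $a,b,w>0$, and put $\mu=ah^D\int\beta$. Suppose there are sets $A_z\supseteq\operatorname{supp}\beta_z$, $z\in\mathcal Z$, such that:

1. the sets $A_z^w$ are disjoint, and $p_*(A_z^w\setminus A_z)\le\mu$;
2. $p_*\ge b\ge2a$ on the support of each $\beta_z$;
3. $na^2h^D/b\le1/2000$;
4. $\|p_*+a\sum_z\xi_z\beta_z\|_{\mathcal H^\alpha_{mix}}\le L$ for all signs $\xi_z$.

Then $\mathcal R_n^q\gtrsim aw^q$.

*Proof.* Split $\mathcal Z$ into $J$ pairs, and consider sign vectors $\xi$ that are opposite within each pair. By conditions 2 and 4, the functions $p_\xi=p_*+a\sum_z\xi_z\beta_z$ belong to $\mathcal P$.

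The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $M+1$ such vectors, with $M\ge2^{J/8}$, any two of which differ in at least $J/8$ pairs.

Let $\xi,\xi'$ be two of them. Each pair where they differ contains a point $z$ with $\xi_z=1$ and $\xi'_z=-1$. By condition 1,

$$p_\xi(A_z)-p_{\xi'}(A_z^w)=2\mu-p_*(A_z^w\setminus A_z)\ge\mu.$$

Every coupling must therefore move mass at least $\mu$ from $A_z$ over a distance at least $w$. The sets $A_z$ are disjoint, so

$$W_q^q(p_\xi,p_{\xi'})\ge\frac J8\,\mu w^q\gtrsim aw^q.$$

By conditions 2 and 3,

$$\mathrm{KL}(p_\xi^{\otimes n},p_{\xi'}^{\otimes n})\le n\int\frac{(p_\xi-p_{\xi'})^2}{p_{\xi'}}\le\frac{16Jna^2h^D}b\le\frac1{10}\log M.$$

We now use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). Suppose $M+1$ hypotheses, with $M\ge2$, are $2\delta$-separated, and their divergences from one of them are at most $\frac1{10}\log M$. Then every estimator errs by at least $\delta$, under some hypothesis, with probability bounded below by a positive absolute constant. Applying this to the metric $W_q$ proves the lemma. ∎

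### D.1 Walls of Finite Order: Part (a)

For a small constant $c_1>0$, define

$$p_*(x)=\Big(1-c_1h^{\alpha m}\int_{\mathbb T^D}g^m\Big)p_0(x_1)+c_1h^{\alpha m}g(x/h)^m.$$

This is a density because $m$ is even. Let $\mathcal Z$ consist of the grid points with $z_1\in[1/8,3/8]$, dropping one if their number is odd. Set

$$A_z=z+hA,\qquad b=4^{-m}c_1h^{\alpha m},\qquad a=c_2h^{\alpha D},$$

$$w=th,\qquad t=c_3h^{\alpha(D-m)/(m+1)}.$$

We choose $c_1,c_2,c_3$ in this order.

*Condition 4.* The function $g(x/h)^m$ is a sum of at most $(D+1)^m$ products, each depending on at most $m$ coordinates. By Lemma D.1, its norm is at most $Ch^{-\alpha m}$. The bumps have disjoint supports, so Lemma D.1 also gives

$$\Big\|\sum_z\xi_z\beta_z\Big\|_{\mathcal H^\alpha_{mix}}\le Ch^{-\alpha D}.\tag{D.1}$$

The norm in condition 4 is thus at most $\|p_0\|_{\mathcal H^\alpha}+C(c_1+c_2)$. This is at most $L$ for small $c_1,c_2$.

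*Condition 2.* On the support of a bump, $|g(x/h)|\ge1/4$, so $p_*\ge b$. Since $m\le D$, we have $b\ge2a$ once $c_2\le4^{-m}c_1/2$.

*Condition 1.* Take $c_3\le1/8$. Then $A_z^w\subseteq z+h[-\frac38,\frac38]^D$. These sets are disjoint, and for $h\le1/4$ they lie where $p_0(x_1)=0$.

On $A^t\setminus A$ we have $0<g\le Ct$, because $g$ is Lipschitz. The critical values of $g$ lie in $\mathbb Z-\frac12$, so $0$ is a regular value. The set $\{0<g\le Ct\}$ therefore has volume $O(t)$ in one period. It follows that

$$p_*(A_z^w\setminus A_z)\le Cc_1h^{\alpha m}t^{m+1}h^D=Cc_1c_3^{m+1}h^{\alpha D}h^D.$$

This is at most $\mu$ for small $c_3$.

*Condition 3.* This requires $nh^{(2\alpha+1)D-\alpha m}$ to be at most a small constant. It holds for a suitable

$$h\asymp n^{-1/((2\alpha+1)D-\alpha m)}.$$

Lemma D.2 now gives

$$\mathcal R_n^q\gtrsim aw^q\asymp h^{\alpha D+q+q\alpha(D-m)/(m+1)}\asymp n^{-\gamma(m)}.\qquad∎$$

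### D.2 Narrow Gaps: Part (b)

Let $t=c_4h^{2\alpha/(1-2\alpha)}$, with $c_4\le1/2$. Let $\Gamma\subset\mathbb T$ be the union of the open intervals of length $th$ centred at the points of $h(\mathbb Z+\frac12)$.

The Fourier coefficients of $1_\Gamma$ vanish except at the frequencies $k/h$, $k\in\mathbb Z$. For $k\ne0$ their moduli are at most $\min(t,1/|k|)$. Since $\alpha<1/2$,

$$\sum_{k\ne0}|k/h|^{2\alpha}\min(t,1/|k|)^2\le Ch^{-2\alpha}t^{1-2\alpha}=Cc_4^{1-2\alpha}.$$

The univariate density $f=(1-1_\Gamma)/(1-t)$ therefore has squared norm at most $1+Cc_4^{1-2\alpha}$. The mixed norm is multiplicative on tensor products. For small $c_4$, the density

$$p_*(x)=\prod_{j=1}^Df(x_j)$$

has norm at most $3/2$.

Let $\mathcal Z$ be the full grid, dropping one point if needed. Let $A_z$ be the closed cube of side $(1-t)h$ centred at $z$. Set

$$w=th/3,\qquad b=1,\qquad a=c_5h^{\alpha D}.$$

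The sets $A_z^w$ are disjoint and $p_*$ vanishes on $A_z^w\setminus A_z$, so condition 1 holds. Conditions 2 and 4 hold for small $c_5$, by (D.1) and $L\ge2$. Condition 3 holds for a suitable $h\asymp n^{-1/((2\alpha+1)D)}$. Lemma D.2 gives

$$\mathcal R_n^q\gtrsim h^{\alpha D+q/(1-2\alpha)}\asymp n^{-\theta-\frac q{(1-4\alpha^2)D}}.\qquad∎$$
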